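# On the minimum number of probe states in low-rank quantum detector tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum detector tomography (QDT) of an arbitrary $d$-dimensional detector requires $d^2$ types of probe states. In this paper, we ask how many types are needed when the POVM elements have low rank and are estimated jointly, so that the completeness constraint can be exploited. The probe states are fixed in advance and may be mixed. For detectors with $n$ outcomes of rank $r<d$, let $\mu=2dr-r^2-(d-r)^2/(n-1)$. We prove that $\lfloor\mu\rfloor+1$ is the exact minimum number of probe states for which a set of such detectors of positive Haar measure is identifiable among all $n$-outcome detectors, of any rank. Designs with at most $r$ more probe states bring this measure arbitrarily close to one, and a design with at most $\mu+4\sqrt\mu+3$ probe states covers almost every such detector. On these sets, constrained regularized least squares has mean squared error $O(1/N)$ in the number $N$ of copies, with a constant depending on the detector and the design. Estimating each element from its own outcome alone needs at least $2r(d-r)$ probe states, which is asymptotically twice the minimum for projective detectors with many outcomes.

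## 1 Introduction

Every quantum experiment is read out by a detector, and quantum detector tomography (QDT) determines the positive-operator-valued measure (POVM) that the detector implements [2]. Available estimators include maximum likelihood [3], a two-stage regression method [4] and a fast method with optimal error bounds [5]. To reconstruct an arbitrary detector, the probe states must be informationally complete (I.C.), which requires $M\ge d^2$ types of states in dimension $d$.

Xiao et al. [1] studied regularization in the informationally incomplete (I.I.) scenario. They perform a separate regression for each POVM element and restore the physical constraints afterwards. With a fixed kernel, the regression has mean squared error (MSE) $O(1/N)$ only when the true parameter lies in a subspace of dimension at most $M$. Their best kernel avoids this restriction, but it depends on the unknown detector. The separate treatment raises a further question. The elements of a POVM sum to the identity, so the data for one outcome constrain all the other elements. How many probe states is this constraint worth?

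For a single positive semidefinite matrix of rank $r$, much is known. When $r<d/2$, all such matrices can be distinguished from each other by $4r(d-r)$ linear measurements [6], and from all positive semidefinite matrices by $d-2r$ more [7]. If a null set of failures is allowed, $2dr-r^2+1$ measurements suffice for the latter task [8, 9]. Baldwin [10] transferred constructions of this kind to QDT, one element at a time. The closest earlier work is that of Gianani et al. [11], who imposed positivity and completeness together. They observed numerically that random probe states then identify a low-rank POVM with fewer states than the phase-retrieval count suggests. To our knowledge, the minimum number and its dependence on the number of outcomes have not been determined.

In this paper, we determine it for detectors with $n$ outcomes of a common rank $r<d$. The answer is governed by

$$\mu\triangleq 2dr-r^2-\frac{(d-r)^2}{n-1}.\tag{1}$$

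Probe states are non-adaptive and may be mixed. Identifiability always means uniqueness among all $n$-outcome POVMs. The main contributions are as follows.

(i) The minimum number of probe states that makes a set of these detectors of positive Haar measure identifiable is exactly $\lfloor\mu\rfloor+1$, for all $1\le r<d\le nr$.

(ii) With at most $r$ more probe states, the measure of this set can be made arbitrarily close to one. With at most $\mu+4\sqrt\mu+3$ probe states, it can be made equal to one.

(iii) On the sets that we construct, least squares over all POVMs, with any fixed regularization matrices, has MSE $O(1/N)$. The estimator is not told the rank, and knowing the rank could save at most one probe state in (i).

(iv) A method that estimates an element from its own outcome alone needs at least $2r(d-r)$ probe states to be consistent on a set of positive measure. It needs at least $2dr-r^2$ when $(n-1)r\ge d$.

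Two ideas in the proofs come from earlier work. Schur complements were used to certify low rank in [9]. Orthogonality to previously determined columns was used in [12] to save measurement outcomes in the tomography of unitary maps. There the measurement can be shortened outcome by outcome, whereas in QDT each probe state supplies $n-1$ numbers at once. The main difficulty is therefore to combine many small savings into whole probe states without losing uniqueness among detectors of higher rank.

Section 2 formulates the problem and bounds the MSE. Section 3 proves the lower bounds, and Section 4 constructs the probe states. Examples are given in Section 5 and conclusions in Section 6.

*Notation:* $A^\dagger$ is the conjugate transpose of $A$, and $A\ge0$ means that $A$ is positive semidefinite. The Euclidean and Frobenius norms are $\|\cdot\|$, and $\|H\|^2=\sum_i\|H_i\|^2$ for a tuple $H=(H_1,\dots,H_n)$. The standard basis vectors are $e_a$, and $\mathrm i=\sqrt{-1}$.

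## 2 Preliminaries and problem formulation

### 2.1 Detectors and probe states

Let $\mathcal P$ be the convex set of all POVMs $P=(P_1,\dots,P_n)$ on $\mathbb C^d$, defined by $P_i\ge0$ and $\sum_iP_i=I$. Probe states $\rho_1,\dots,\rho_M$ are density matrices. They define the linear map

$$\Phi(H)\triangleq\big(\operatorname{Tr}(H_i\rho_j)\big)_{i\le n,\ j\le M}$$

on tuples of Hermitian matrices. The observed frequencies $\hat p$ estimate $\Phi(P)$.

**Assumption 1.** The integers $d,n,r$ satisfy $1\le r<d\le nr$. The probe states are fixed, and each is measured independently $N/M$ times.

The condition $d\le nr$ is necessary for $n$ elements of rank $r$ to sum to $I$. Let

$$\mathcal V\triangleq\{V\in\mathbb C^{nr\times d}:V^\dagger V=I\}.$$

We split $V$ into blocks $V_1,\dots,V_n\in\mathbb C^{r\times d}$ and put $P(V)\triangleq(V_i^\dagger V_i)_{i\le n}$. These are exactly the POVMs whose elements have rank at most $r$. The $a$-th column of $V$ is $v_a$, and its $i$-th block is $v_{ia}\in\mathbb C^r$. Other vectors in $\mathbb C^{nr}$ are split in the same way.

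Let $\nu$ be the unitarily invariant probability measure on $\mathcal V$. It produces the Haar-random POVMs of [13], which were also used in [11]. Measures of sets of detectors always refer to $\nu$.

The set $\mathcal V$ is a connected real analytic manifold of dimension $2nrd-d^2$. Hence a real polynomial on $\mathcal V\times\mathbb R^k$ that is nonzero at one point is nonzero almost everywhere. We also use the standard properties of semialgebraic sets and their dimension [14]. Note that

$$\dim\mathcal V-nr^2=(n-1)\mu.\tag{2}$$

### 2.2 Problem formulation

A detector $P$ is *identifiable* if $Q\in\mathcal P$ and $\Phi(Q)=\Phi(P)$ imply $Q=P$. No rank condition is placed on $Q$.

**Problem 1.** Find the smallest $M$ for which some probe states make $P(V)$ identifiable on a set of positive measure. Determine how many more are needed to cover nearly all detectors.

For the error analysis we use a stronger property. Define the closed cone

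$$\mathcal T(P)\triangleq\Big\{H:\ H_i=H_i^\dagger,\ \ \sum_iH_i=0,\ \ u^\dagger H_iu\ge0\ \text{ for all } i \text{ and } u\in\ker P_i\Big\}.$$

It contains $Q-P$ for every $Q\in\mathcal P$. We call $P$ *stably identifiable* if $\Phi(H)\ne0$ for every nonzero $H\in\mathcal T(P)$.

### 2.3 Regularized least squares with the physical constraints

As in [1], let $\theta_i(Q)$ be the coordinate vector of $Q_i-I/n$ in an orthonormal Hermitian basis, and fix regularization matrices $D_i\ge0$, possibly zero. We estimate all the elements together by the convex program

$$\hat P\in\arg\min_{Q\in\mathcal P}\ \frac NM\|\hat p-\Phi(Q)\|^2+\sum_{i=1}^n\theta_i(Q)^TD_i\theta_i(Q).\tag{3}$$

Let $c_D$ be the maximum of the penalty term on $\mathcal P$. The following bound uses the compactness argument familiar from state tomography [7, 9].

**Proposition 1.** *Let $P$ be stably identifiable. There is a constant $\kappa$, depending on $P$ and the probe states, such that for every true detector $P^\star\in\mathcal P$,*

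$$\mathbb E\|\hat P-P^\star\|^2\le\frac{4\kappa^2M(2M+c_D)}N+2(1+\kappa\sqrt M)^2\|P^\star-P\|^2.\tag{4}$$

*In particular, the MSE is $O(1/N)$ when $P^\star=P$.*

**Proof.** The minimum $1/\kappa$ of $\|\Phi(H)\|$ over the unit sphere of $\mathcal T(P)$ is positive. Thus $\|\hat P-P\|\le\kappa\|\Phi(\hat P-P)\|$. Since $\|\Phi(H)\|\le\sqrt M\|H\|$ for all $H$,

$$\|\hat P-P^\star\|\le\kappa\|\Phi(\hat P-P^\star)\|+(1+\kappa\sqrt M)\|P^\star-P\|.$$

The noise $\tilde p=\hat p-\Phi(P^\star)$ satisfies $\mathbb E\|\tilde p\|^2\le M^2/N$. Comparing $\hat P$ with $P^\star$ in (3) gives $\|\hat p-\Phi(\hat P)\|^2\le\|\tilde p\|^2+Mc_D/N$. Therefore $\|\Phi(\hat P-P^\star)\|^2\le4\|\tilde p\|^2+2Mc_D/N$, and (4) follows. $\square$

The second term in (4) covers imperfect detectors of full rank that lie near $P$.

## 3 Necessary number of probe states

An estimator is *consistent* at a detector if it converges in probability to the true value as $N\to\infty$. Define

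$$M_{\rm sep}\triangleq\begin{cases}2dr-r^2,&(n-1)r\ge d,\\2r(d-r),&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Under Assumption 1, the following hold for any $M$ probe states.*

*(i) If $P(V)$ is identifiable on a set of positive measure, then $M>\mu$.*

*(ii) If some estimator, which may use the value of $r$, is consistent at $P(V)$ on a set of positive measure, then $M\ge\mu$.*

*(iii) If some estimator of $P_1$ that uses only the frequencies of outcome $1$ is consistent on a set of positive measure, then $M\ge M_{\rm sep}$.*

**Proof.** (i) The set $C=\Phi(\mathcal P)$ is convex and semialgebraic. Its dimension is at most $M(n-1)$, because the probabilities for each probe state sum to one. A linear map sends the relative interior of a convex set onto the relative interior of its image [15, Theorem 6.6]. Hence every relative interior point of $C$ is produced by a POVM with positive definite elements. Since $r<d$, an identifiable $P(V)$ must be mapped to the relative boundary of $C$, which has dimension at most $M(n-1)-1$.

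The set $\mathcal S$ of all $V$ with $P(V)$ identifiable is semialgebraic. If $V,V'\in\mathcal S$ give the same probabilities, then $P(V)=P(V')$, so $V_i'=U_iV_i$ with $r\times r$ unitaries $U_i$. The fibres of $V\mapsto\Phi(P(V))$ on $\mathcal S$ thus have dimension at most $nr^2$, and

$$\dim\mathcal S\le nr^2+M(n-1)-1.$$

Positive measure forces $\dim\mathcal S=\dim\mathcal V$. By (2), $M>\mu$.

For the other parts we use the following fact. Let $F$ and $G$ be polynomial maps on $\mathcal V$, where $G$ takes values in $\mathbb R^g$ and $\dim F(\mathcal V)>g$. Then every set of positive measure contains two points with equal values of $G$ and different values of $F$.

Indeed, outside a null set the differentials of $G$ and $(G,F)$ attain their maximal ranks, and the second rank is larger. Near such a point there is a chart in which some coordinates determine $G$ and a further coordinate is a component of $F$. A set of positive measure has positive measure in one such chart. By Fubini's theorem, it contains two points that differ only in that further coordinate.

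(ii) Take $F(V)=P(V)$, whose image has dimension at least $(n-1)\mu$ by (2). Let $G$ list the probabilities of the first $n-1$ outcomes. If $M<\mu$, we obtain two different detectors with identically distributed data. No estimator is consistent at both.

(iii) Take $F(V)=V_1^\dagger V_1$, and let $G$ list the $M$ probabilities of outcome $1$. The image of $F$ consists of all $0\le E\le I$ with $\operatorname{Rank}E\le r$ and $\operatorname{Rank}(I-E)\le(n-1)r$. It contains the rank-$r$ projectors, which form a set of dimension $2r(d-r)$. If $(n-1)r\ge d$, it contains all rank-$r$ matrices with $0\le E\le I$, which form a set of dimension $2dr-r^2$. We conclude as in (ii). $\square$

**Remark 1.** The first $r$ rows of a Hermitian matrix contain $2dr-r^2$ real parameters, and they determine a generic rank-$r$ element. The remaining block of the completeness constraint gives $(d-r)^2$ equations, while one probe state gives $n-1$. This explains (1). To attain the bound, we must use all of these equations and exclude every detector of higher rank with possibly only one equation to spare.

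## 4 Design of the probe states

### 4.1 Perturbations of a low-rank detector

Let $V_i^0$ consist of the first $r$ columns of $V_i$. We call $V$ *regular* if every $V_i^0$ is invertible. There is a $V\in\mathcal V$ with all $V_i^0=I/\sqrt n$, so almost every $V$ is regular.

All our designs contain the $r^2$ *base states*

$$e_a\quad(a\le r),\qquad\frac{e_a+e_{a'}}{\sqrt2},\quad\frac{e_a+\mathrm ie_{a'}}{\sqrt2}\quad(a<a'\le r).$$

They span the Hermitian matrices supported on the leading $r\times r$ block. Thus $\Phi(H)=0$ forces this block of every $H_i$ to vanish.

**Lemma 1.** *Let $V$ be regular, and let $H\in\mathcal T(P(V))$ be nonzero with all leading $r\times r$ blocks equal to zero. Then there are $z_1,\dots,z_d\in\mathbb C^{nr}$, not all zero, with $z_1=\dots=z_r=0$, such that for all $i,a,l$,*

$$\operatorname{Re}v_l^\dagger z_l\le0,\qquad\big|(H_i)_{al}-v_{ia}^\dagger z_{il}\big|\le\|z_a\|+2\sqrt{\|z_a\|\,\|z_l\|}.\tag{5}$$

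**Proof.** Define $Z_i\in\mathbb C^{r\times d}$ by requiring $(V_i^0)^\dagger Z_i$ to equal the first $r$ rows of $H_i$, and let $z_{il}$ be its $l$-th column. The first $r$ columns vanish. Put

$$\Delta_i=H_i-V_i^\dagger Z_i-Z_i^\dagger V_i.$$

The first $r$ rows and columns of $\Delta_i$ vanish. For $u\in\ker V_i$ we have $u^\dagger\Delta_iu=u^\dagger H_iu\ge0$. By regularity, the last $d-r$ coordinates of such a $u$ are arbitrary. Hence $\Delta_i\ge0$.

The diagonal of $\sum_iH_i=0$ gives

$$0\le\sum_i(\Delta_i)_{ll}=-2\operatorname{Re}v_l^\dagger z_l\le2\|z_l\|.$$

Consequently $|(\Delta_i)_{al}|\le2\sqrt{\|z_a\|\|z_l\|}$. Now (5) follows from

$$(H_i)_{al}=v_{ia}^\dagger z_{il}+z_{ia}^\dagger v_{il}+(\Delta_i)_{al}.$$

If all $z_l$ were zero, (5) would give $H=0$. $\square$

### 4.2 An auxiliary linear system

When $z_a$ is negligible compared with $z_l$, Lemma 1 says that $(H_i)_{al}$ is close to $v_{ia}^\dagger z_{il}$. Completeness then makes $z_l$ nearly orthogonal to $v_a$. This leads to the following system.

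Fix $S\subseteq\{r+1,\dots,d\}$ and integers $k_l$ with $r\le k_l<l$ for $l\in S$. A *design parameter* $\xi$ is a family of vectors $\xi_{jl}\in\mathbb C^d$, with $1\le j\le m$ and $l\in S$, where $\xi_{jl}$ is supported on the first $k_l$ coordinates. The unknowns $x_l\in\mathbb C^{nr}$, $l\in S$, are required to satisfy

$$v_a^\dagger x_l=0\qquad(l\in S,\ a\le k_l),\tag{6}$$

$$\sum_{l\in S}\operatorname{Re}\big[(V_i\xi_{jl})^\dagger x_{il}\big]=0\qquad(i\le n,\ j\le m).\tag{7}$$

We will reduce this system to identities between polynomials. For equal degrees, the generic full rank of the resulting Sylvester matrices is known [16]. We need unequal degrees and additional constraints, so we give a direct proof.

**Lemma 2.** *Let $a_1,\dots,a_q\in\{1,\dots,b\}$, and let $t$ of the indices $s\le q$ be marked. Suppose that $\sum_sa_s-t\le mb$. Then there are real polynomials $g_{js}(\tau)$ of degree at most $b-a_s$, and an exponent $0\le h_s<a_s$ for each marked $s$, with the following property. If real polynomials $f_s$ of degree less than $a_s$ satisfy*

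$$\sum_sg_{js}f_s=0\qquad(j=1,\dots,m),$$

*and the coefficient of $\tau^{h_s}$ in each marked $f_s$ is zero, then all $f_s$ vanish.*

**Proof.** Consider an array with $m$ rows and $b$ columns. The cell $(j,u)$, $0\le u<b$, represents the coefficient of $\tau^u$ in the $j$-th sum. Reading row by row, allocate consecutive runs of cells to $f_1,f_2,\dots$. The run has length $a_s-1$ if $s$ is marked and $a_s$ otherwise. We call the coefficient of $\tau^{h_s}$ *deleted*. If a run is empty, we delete the only coefficient. All multipliers not specified below are zero.

*Type I.* The run starts at $(j,u)$ with $u+a_s\le b$. Put $g_{js}=\tau^u$, and delete the top coefficient if $s$ is marked. The remaining coefficients land exactly in their own run.

*Type II.* Otherwise, the run consists of the last $h\ge1$ cells of a row $j$ and the first $h'\ge0$ cells of row $j+1$. Call the top $h$ coefficients of $f_s$ its upper part and the bottom $h'$ coefficients its lower part. If $s$ is marked, delete the one coefficient in neither part. Put $g_{js}=\tau^{b-a_s}$, and put $g_{j+1,s}=1$ if $h'>0$. In row $j$ the upper part lands in its own cells, and in row $j+1$ the lower part does.

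At most one run of type II starts in each row. The only terms that land outside their own run are the lower part of such a polynomial in row $j$ and its upper part in row $j+1$.

The cells of a lower part in row $j+1$ therefore receive, in addition, only the lower part of a polynomial starting in row $j+1$. Induction from the last row shows that all lower parts vanish. Likewise, the cells of an upper part in row $j$ receive, in addition, only the upper part of a polynomial starting in row $j-1$. Induction from the first row shows that all upper parts vanish. The polynomials of type I now occupy disjoint cells and vanish as well. $\square$

**Lemma 3.** *Let $J\subseteq S$ satisfy $k_l=l-1$ for all $l\in J$, and suppose that*

$$m(n-1)\ge2\sum_{l\in S}(nr-k_l)-|J|.\tag{8}$$

*Then for almost every $(V,\xi)$, the only solution of (6), (7) and*

$$\operatorname{Re}v_l^\dagger x_l=0\qquad(l\in J)\tag{9}$$

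*is $x=0$.*

**Proof.** The coefficients of this real linear system are polynomial in $(V,\xi)$. It therefore suffices to find one pair for which the system is injective.

We may also replace $V$ by any $nr\times d$ matrix $W$ of full column rank. To see this, write $W=VR$ with $V\in\mathcal V$ and $R$ upper triangular with positive diagonal. Conditions (6) and (9) together are the same for $W$ and $V$. Condition (7) for $(W,\xi)$ is (7) for $(V,R\xi)$, and $R$ preserves the support conditions.

*Step 1: choice of $W$.* Take distinct real numbers $\tau_1,\dots,\tau_n,\zeta_{r+1},\dots,\zeta_d$, where the $\zeta_a$ will be fixed in Step 3. Let $c(a)\in\{1,\dots,r\}$ be congruent to $a$ modulo $r$. Define the $a$-th column of the block $W_i$ to be

$$e_{c(a)}\quad(a\le r),\qquad\frac{e_{c(a)}}{\tau_i-\zeta_a}\quad(a>r).$$

For $l\in S$ and $c\le r$, put

$$k_{lc}=\#\{a\le k_l:c(a)=c\},\qquad q_{lc}(\tau)=\prod_{r<a\le k_l,\ c(a)=c}(\tau-\zeta_a).$$

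Then $1\le k_{lc}\le n$, $\sum_ck_{lc}=k_l$ and $\deg q_{lc}=k_{lc}-1$. By partial fractions, the span of the first $k_l$ columns of $W$ consists of the vectors with entries $g_c(\tau_i)/q_{lc}(\tau_i)$, where the $g_c$ are arbitrary complex polynomials with $\deg g_c<k_{lc}$. The same description applies to all $d$ columns. Each residue class contains at most $n$ of them, so $W$ has full column rank.

*Step 2: polynomial coordinates.* Let $\omega(\tau)=\prod_i(\tau-\tau_i)$ and $w_i=1/\omega'(\tau_i)$. For a polynomial $F$ of degree at most $n-2$, Lagrange interpolation gives

$$\sum_iw_iF(\tau_i)=0,\qquad\sum_i\frac{w_iF(\tau_i)}{\tau_i-\zeta}=-\frac{F(\zeta)}{\omega(\zeta)}.\tag{10}$$

By the first identity and a dimension count, the solutions of (6) are exactly

$$(x_{il})_c=w_i\,q_{lc}(\tau_i)\,f_{lc}(\tau_i),\qquad\deg f_{lc}<n-k_{lc}.$$

Write $(W_i\xi_{jl})_c=g_{jlc}(\tau_i)/q_{lc}(\tau_i)$. We are free to choose the polynomials $g_{jlc}$, subject to $\deg g_{jlc}<k_{lc}$. Taking real and imaginary parts coefficientwise, (7) says that

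$$\sum_{l,c}\big(\operatorname{Re}g_{jlc}\operatorname{Re}f_{lc}+\operatorname{Im}g_{jlc}\operatorname{Im}f_{lc}\big)=0\qquad(j\le m)\tag{11}$$

at $\tau_1,\dots,\tau_n$. The degree is at most $n-2$, so (11) is an identity of polynomials. By the second identity in (10), condition (9) becomes

$$\operatorname{Re}f_{l,c(l)}(\zeta_l)=0\qquad(l\in J).\tag{12}$$

Note that (11) does not involve the $\zeta_a$.

*Step 3: choice of the multipliers and the poles.* Apply Lemma 2 with $b=n-1$ to the polynomials $\operatorname{Re}f_{lc}$ and $\operatorname{Im}f_{lc}$. Each has $n-k_{lc}$ coefficients, and we omit those with none. The permitted degree of a multiplier is $b-(n-k_{lc})=k_{lc}-1$, as required. Mark $\operatorname{Re}f_{l,c(l)}$ for each $l\in J$. These are not omitted, since $k_{l,c(l)}=\lceil l/r\rceil-1<n$. The hypothesis of Lemma 2 is then (8).

We obtain multipliers and exponents $h_l$, $l\in J$. On the solution space $\mathcal N$ of (11), the coefficients of $\tau^{h_l}$ in $\operatorname{Re}f_{l,c(l)}$ vanish simultaneously only at zero. Choose $J'\subseteq J$ so that these coefficient functionals form a basis of the dual of $\mathcal N$.

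The determinant on $\mathcal N$ of the functionals (12) with $l\in J'$ is a polynomial in the $\zeta_l$. By multilinearity, its coefficient of $\prod_{l\in J'}\zeta_l^{h_l}$ is the determinant of the chosen basis, which is nonzero. We can therefore choose distinct real $\zeta_a$, different from all $\tau_i$, at which this polynomial is nonzero. Then (11) and (12) force all $f_{lc}$ to vanish. $\square$

### 4.3 The minimum number of probe states

In this subsection, $S=\{r+1,\dots,d\}$ and $k_l=l-1$. Given $\xi$ and $0<\varepsilon\le1$, we use the base states together with

$$\rho_j=\frac{\sigma_j}{\operatorname{Tr}\sigma_j},\qquad\sigma_j=\sum_{l=r+1}^d\varepsilon^{2l}(\xi_{jl}+\varepsilon e_l)(\xi_{jl}+\varepsilon e_l)^\dagger\qquad(j\le m).\tag{13}$$

These are $M=r^2+m$ physical states.

**Lemma 4.** *Let $V$ be regular. Suppose that $x=0$ is the only solution of (6) and (7) with*

$$\operatorname{Re}v_l^\dagger x_l\le0\qquad(l\in S).\tag{14}$$

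*Then $P(V)$ is stably identifiable for all sufficiently small $\varepsilon$.*

**Proof.** Otherwise, along a sequence $\varepsilon\to0$ there are nonzero $H\in\mathcal T(P(V))$ with $\Phi(H)=0$. Take $z_l$ from Lemma 1 and put $x_l=\varepsilon^{2l+1}z_l$. Rescale $H$ by a positive factor so that $\max_l\|x_l\|=1$. Then (14) holds, and $\|z_a\|\le\varepsilon^{-2a-1}$ for all $a$.

For $a,a'<l$, inequality (5) gives

$$\big|\varepsilon^{2l+1}(H_i)_{al}-v_{ia}^\dagger x_{il}\big|\le3\varepsilon,\qquad\varepsilon^{2l}|(H_i)_{aa'}|\le4\varepsilon,\qquad\varepsilon^{2l+2}|(H_i)_{ll}|\le4\varepsilon.$$

Summing the first estimate over $i$ and using $\sum_iH_i=0$, we find $v_a^\dagger x_l=O(\varepsilon)$ for $a<l$. Since $\xi_{jl}$ is supported on the coordinates below $l$, the three estimates also give

$$\begin{aligned}0=\operatorname{Tr}(H_i\sigma_j)&=\sum_l\Big(\varepsilon^{2l}\xi_{jl}^\dagger H_i\xi_{jl}+2\varepsilon^{2l+1}\operatorname{Re}\xi_{jl}^\dagger H_ie_l+\varepsilon^{2l+2}(H_i)_{ll}\Big)\\&=2\sum_l\operatorname{Re}\big[(V_i\xi_{jl})^\dagger x_{il}\big]+O(\varepsilon).\end{aligned}$$

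A subsequential limit of $x$ is thus a nonzero solution of (6), (7) and (14), which is a contradiction. $\square$

Define

$$M_0\triangleq\lfloor\mu\rfloor+1,\qquad M_1\triangleq\Big\lceil\mu+\frac{d-r}{n-1}\Big\rceil.$$

Since $0<d-r\le(n-1)r$, we have $M_0\le M_1\le M_0+r$.

**Theorem 2.** *Let Assumption 1 hold, and allow mixed probe states.*

*(i) There are $M_0$ probe states for which $P(V)$ is stably identifiable on a set of measure at least $2^{-(d-r)}$. With fewer probe states, the identifiable set is null.*

*(ii) For every $\delta>0$, there are $M_1$ probe states for which $P(V)$ is stably identifiable on a set of measure at least $1-\delta$.*

*For each of these stably identifiable detectors, the estimator (3) has MSE $O(1/N)$.*

**Proof.** A direct summation gives

$$2\sum_{l=r+1}^d(nr-l+1)=(n-1)(\mu-r^2)+(d-r).\tag{15}$$

For fixed $\xi$, let $\mathcal G(\xi)$ be the set of all $V$ satisfying the hypotheses of Lemma 4. All the sets considered here are semialgebraic and hence measurable. Lemma 4 and Fatou's lemma give

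$$\liminf_{\varepsilon\to0}\ \nu\{V:P(V)\text{ is stably identifiable}\}\ge\nu(\mathcal G(\xi)).\tag{16}$$

(ii) Take $m=M_1-r^2$. By (15), condition (8) holds with $J=\emptyset$. Lemma 3 and Fubini's theorem give a $\xi$ with $\nu(\mathcal G(\xi))=1$, and we apply (16).

(i) Take $m=M_0-r^2$. Since $(n-1)\mu$ is an integer and $M_0>\mu$,

$$m(n-1)\ge(n-1)(\mu-r^2)+1.$$

By (15), condition (8) holds for each of the sets $J=S\setminus\{l_0\}$, $l_0\in S$. Fix $\xi$ such that, for almost every $V$, the conclusion of Lemma 3 holds for all these sets.

Consider such a $V$ that is also regular. Let $\mathcal N$ be the solution space of (6) and (7), and put

$$\pi(x)=(\operatorname{Re}v_l^\dagger x_l)_{l\in S}\in\mathbb R^S.$$

If $x\in\mathcal N$ and $\pi(x)$ has at most one nonzero entry, then $x=0$. Thus $\pi$ is injective on $\mathcal N$, and $\pi(\mathcal N)$ contains no coordinate axis. Its orthogonal complement therefore lies in no coordinate hyperplane, so it contains a vector $\gamma$ with no zero entry.

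Let $s_l=\operatorname{sign}\gamma_l$ and $\xi^s_{jl}=s_l\xi_{jl}$. If $x$ solves (6) and (7) for $\xi^s$, then $(s_lx_l)_l\in\mathcal N$, and hence

$$\sum_{l\in S}|\gamma_l|\operatorname{Re}v_l^\dagger x_l=0.$$

Together with (14), this gives $\pi(x)=0$ and then $x=0$. Therefore $V\in\mathcal G(\xi^s)$, and in the same way $V\in\mathcal G(\xi^{-s})$.

Almost every $V$ thus belongs to at least two of the $2^{d-r}$ sets $\mathcal G(\xi^s)$. One of these sets has measure at least $2\cdot2^{-(d-r)}$. We fix its sign pattern and take $\varepsilon$ small in (16).

The statement about fewer probe states is Theorem 1(i), and the MSE bound is Proposition 1. $\square$

**Remark 2.** By Theorem 1(ii), an estimator that knows the rank still needs $\lceil\mu\rceil$ probe states. Prior knowledge of the rank therefore saves at most one probe state on a set of positive measure, and none unless $\mu$ is an integer.

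### 4.4 One design for almost every detector

The design in Theorem 2(ii) depends on $\delta$. At a cost of lower order, one fixed design covers a set of full measure.

**Theorem 3.** *Let Assumption 1 hold, and put $s=\lfloor\sqrt{n-1}\rfloor$. There are*

$$M\le\mu+1+2\Big\lceil\frac{d-r}s\Big\rceil\le\mu+4\sqrt\mu+3$$

*probe states, possibly mixed, for which almost every $P(V)$ is stably identifiable. For each such detector, the estimator (3) has MSE $O(1/N)$.*

**Proof.** Partition $\{r+1,\dots,d\}$ into $B=\lceil(d-r)/s\rceil$ consecutive blocks

$$S_\beta=\{K_\beta+1,\dots,K_\beta+s_\beta\},\qquad s_\beta\le s.$$

Apply Lemma 3 to each block, with $J=\emptyset$, $k_l=K_\beta$ and

$$m_\beta=\Big\lceil\frac{2s_\beta(nr-K_\beta)}{n-1}\Big\rceil.$$

Fix parameters $\xi^\beta$ for which all $B$ systems are injective for almost every $V$. Define the traceless Hermitian matrices

$$A_{\beta j}=\sum_{l\in S_\beta}\big(\xi^\beta_{jl}e_l^\dagger+e_l(\xi^\beta_{jl})^\dagger\big).$$

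We use the base states, the state $I/d$ and the states $(I+\eta A_{\beta j})/d$, where $\eta>0$ is small enough for positivity.

Let $V$ be regular with all $B$ systems injective. Suppose that $0\ne H\in\mathcal T(P(V))$ and $\Phi(H)=0$. Then $\operatorname{Tr}(H_iA_{\beta j})=0$ for all $i,\beta,j$. Take $z_l$ from Lemma 1, and assume that $z_a=0$ for all $a\le K_\beta$, which holds for the first block. By (5), $(H_i)_{al}=v_{ia}^\dagger z_{il}$ for these $a$. Hence $(z_l)_{l\in S_\beta}$ solves (6) and (7) for this block and must vanish. By induction all $z_l$ vanish, contradicting Lemma 1.

It remains to count the states. The identity

$$2s_\beta(nr-K_\beta)=(nr-K_\beta)^2-(nr-K_\beta-s_\beta)^2+s_\beta^2$$

telescopes, and $(nr-r)^2-(nr-d)^2=(n-1)(\mu-r^2)$. Therefore

$$M=r^2+1+\sum_\beta m_\beta\le\mu+1+\sum_\beta\Big(\frac{s_\beta^2}{n-1}+1\Big)\le\mu+1+2B.$$

Finally, $s\ge\sqrt n/2$, $n\ge d/r$ and $\mu\ge rd$. These give $B\le2d/\sqrt n+1\le2\sqrt\mu+1$. The MSE bound is Proposition 1. $\square$

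**Remark 3.** Theorems 2 and 3 concern the number of types of probe states. They give no bound on the constant $\kappa$ in (4), which may be very large, particularly when $\varepsilon$ in (13) is small. We do not claim that these designs minimize the number of copies needed for a given accuracy.

## 5 Examples

### 5.1 Comparison of the probe numbers

For projective detectors, $nr=d$ and $\mu=rd$. Joint estimation then needs $rd+1$ probe states, while separate estimation needs at least $2rd(1-1/n)$. At the other extreme, $M_0=2dr-r^2$ whenever $n-1\ge(d-r)^2$. The following table evaluates the formulas for $d=16$, where I.C. probing requires $256$ states.

| $r$ | $n$ | $M_0$ (exact minimum) | $M_1$ (measure $1-\delta$) | $M_{\rm sep}$ (lower bound) |
|---|---|---|---|---|
| 1 | 32 | 24 | 25 | 31 |
| 1 | 256 | 31 | 31 | 31 |
| 2 | 8 | 33 | 34 | 56 |
| 2 | 16 | 47 | 48 | 60 |
| 4 | 4 | 65 | 68 | 96 |
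| 4 | 6 | 84 | 86 | 112 |

### 5.2 A four-outcome phase measurement on a qutrit

Let $d=3$, $r=1$ and $n=4$, so that $M_0=4$ and $M_{\rm sep}=5$. Consider

$$V_k=\tfrac12(1,\alpha_k,\alpha_k^2),\qquad\alpha_k=\mathrm i^k,\quad k=1,\dots,4.$$

We use the base state $e_1$ and the three states (13) with

$$(\xi_{12},\xi_{13})=(e_1,e_2),\qquad(\xi_{22},\xi_{23})=(\mathrm ie_1,\mathrm ie_2),\qquad(\xi_{32},\xi_{33})=(0,\mathrm ie_1).$$

Equation (6) gives $x_{k3}=A\alpha_k^2+B\alpha_k^3$ for some $A,B\in\mathbb C$. Equation (7) with $j=3$ makes every $x_{k3}$ real, so $B=0$ and $A$ is real. With $j=1,2$ it gives $x_{k2}=-\bar\alpha_kx_{k3}=-A\alpha_k$.

The linear equations thus leave one direction undetermined. Along this direction, $v_2^\dagger x_2=-2A$ and $v_3^\dagger x_3=2A$, so (14) forces $A=0$. By Lemma 4, these four probe states stably identify the detector among all four-outcome qutrit POVMs for all sufficiently small $\varepsilon$.

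## 6 Conclusion

We have determined how many probe states the completeness constraint can replace in low-rank QDT. For $n$ outcomes of rank $r<d$ and fixed, possibly mixed probe states, identifiability on a set of positive measure begins at exactly $\lfloor\mu\rfloor+1$ states. At most $r$ more cover a fraction of the detectors arbitrarily close to one, and $O(\sqrt\mu)$ more cover almost all of them. On these sets, regularized least squares over all POVMs attains the $O(1/N)$ scaling without knowledge of the true detector or its rank.

Three questions remain open. We do not know whether $M_0$ probe states can cover a fraction arbitrarily close to one when $M_0<M_1$, or whether pure probe states always attain $M_0$. It is also unknown how many probe states are needed to keep $\kappa$ polynomial in $d$.
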